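# Sharp Limits on Mutual Information Estimation for Binary Labels with High-Dimensional Tree Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision forests estimate mutual information by first learning a posterior. Since one number is often cheaper to estimate than a function, one might hope to do much better. We show that this hope fails in high dimension, even when the posterior is itself a tree. Suppose that the label is binary and that its posterior is an unknown tree with $L$ leaves on $d$ features, where $L\to\infty$ and $d/\log L\to\infty$. Estimating mutual information to a fixed accuracy $\varepsilon<\frac12\log2$ then takes $(1+o(1))L\log d/(2\varepsilon)$ samples, and a shifted plug-in estimate from the maximum-likelihood tree attains this bound. For the lower bound we construct trees on independent uniform features that carry $\iota$ nats of information but cannot be distinguished from noise when $n\iota\le(1-\delta)L\log d$. For honest forests that suppress leaf noise through large leaves or subsampling, only the samples that partition a single tree count toward this threshold. The condition on the dimension has the right order: for uniform features and $d\le c\log L$, with $c=c(\varepsilon)>0$, only $L^{1-c}$ samples are needed.

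## 1 Introduction

The mutual information $I(X;Y)$ measures how much a feature vector says about a label. Perry et al. [1] estimate it in two steps. They learn the posterior with a decision forest, and then average its entropy over the sample. They prove that an honest forest gives a consistent estimate in fixed dimension, and their simulations show that it tolerates added noise features. They leave convergence rates open and suggest that unlabeled data could also be used.

It is natural to ask whether the first step is wasteful, since in several other problems a functional can be estimated long before the underlying function can be learned. We study this question when the true posterior is a tree with $L$ leaves. Naming its split features takes about $L\log d$ nats. We find that, once $d$ is much larger than $\log L$, the labels must supply this whole amount before any method can be sure of noticing that $X$ and $Y$ are dependent.

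**Contributions:** All results concern binary labels. The first three assume that $L\to\infty$ and $d/\log L\to\infty$.

- We construct tree posteriors on independent uniform features whose information $\iota$ is undetectable from $(1-\delta)L\log d/\iota$ samples (Theorem 1). This includes noiseless labels.
- We determine the sample complexity of mutual information estimation, including its leading constant (Theorem 2). Neither knowledge of the feature law nor unlabeled data changes it.
- We show that honest forests with large leaves or subsampling can miss all of the information unless the partition set of a single tree reaches the threshold (Theorem 3).
- For uniform features and $d\le c\log L$, we show that polynomially fewer than $L$ samples suffice (Theorem 4).

## 2 Background

We first fix the model and then review what is known about it.

### 2.1 Mutual Information and Tree Posteriors

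Let $X\in\mathbb R^d$ and $Y\in\{-1,1\}$, and represent the posterior by $m(x)=\mathbb E[Y\mid X=x]$. Logarithms are natural. Define

$$\phi(t)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]=\sum_{r\ge1}\frac{t^{2r}}{2r(2r-1)},\qquad |t|\le1. \tag{1}$$

Then $t^2/2\le\phi(t)\le t^2$, and

$$I(X;Y)=\mathbb E\,\phi(m(X))-\phi(\mathbb EY).$$

A *tree* partitions $\mathbb R^d$ recursively by rules of the form $x_j\le\tau$. Let $\mathcal P(L,d)$ contain the laws for which $m$ is constant on each leaf of some tree with at most $L$ leaves. The law of $X$ is arbitrary. Let $\mathcal P_{\rm u}(L,d)$ be the subclass in which $X$ is uniform on $[0,1]^d$. Let $Q$ be the law with $X$ uniform and $Y$ an independent fair sign.

For a class of laws, $n^*(\varepsilon)$ is the smallest sample size at which some estimator satisfies $|\hat I-I(X;Y)|\le\varepsilon$ with probability at least $2/3$ under every law in the class.

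### 2.2 Related Work

Estimation is often easier than learning. The entropy of a distribution on $L$ symbols can be estimated from order $L/\log L$ samples [2]. The explained variance of a linear model with isotropic features can be estimated from a sample that is sublinear in the dimension [3]. For monotone targets, the error of greedy tree learners can be estimated from very few selected labels [4].

The closest lower bounds come from testing whether a Boolean function is a small tree. Kearns and Ron [5] proved that $\Omega(\sqrt L)$ uniform examples are necessary, and gave a sublinear tester for a relaxed problem in low dimension. Blais, Ferreira Pinto and Harms [6] proved the bounds $\Omega(L/\log L)$ on $\mathbb R^d$ and $\Omega(L/(\log L\log\log L))$ on the cube. Their bounds use an unknown feature law and a small distance parameter, and they record the uniform case as open. Testing was recently shown to be as hard as learning for halfspaces, again with an unknown feature law [7]. Our bound holds for a known product law and against pure noise. It also captures the factor $\log d$ and the leading constant. Unlike the lower bounds for greedy trees in [8], it applies to every procedure.

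Theorem 1 is an all-or-nothing statement of the kind known for sparse regression and for noiseless channels [9, 10]. Its proof borrows several ideas. Fractional moments of a likelihood ratio come from Gallager's coding argument and from channel resolvability [11, 12]. The accounting of information over subsets of variables resembles that in support recovery [13]. We also use the distribution given by the local lemma [14] and the Gram–Schmidt walk [15]. The matching upper bound is a standard description-length argument [17]. Theorem 4 combines hyperbolic-cross approximation [18] with Haar estimates of integral functionals [19].

## 3 Posteriors That Cannot Be Detected

A lower bound for estimation follows if informative labels can be made to look independent of the features. We outline such a construction and then state what it achieves.

### 3.1 A Random Tree

The tree has two parts. A random upper part routes each point to one of many cells. Each cell holds a small tree whose split features are drawn from a large pool. Most of the $L\log d$ nats are in these small trees, and below the threshold a typical cell receives too few samples to identify its own small tree.

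This alone does not prevent detection, because weak evidence can be added across cells. Two points that agree in unusually many features are more likely to share a leaf, so their labels are slightly correlated. We therefore multiply each small tree by a sign, and choose the signs jointly so that these correlations cancel inside every node of the upper part. We also prevent nearby cells from using the same feature too often. Both choices leave enough randomness to hide the tree.

### 3.2 Asymptotic Indistinguishability

**Assumption 1.** The parameters vary along a sequence with $L\to\infty$ and $d/\log L\to\infty$.

No upper bound on $d$ is needed. All proofs are in Appendix A.

**Theorem 1 (Undetectable information).** *Fix $\delta\in(0,1)$ and let Assumption 1 hold. Suppose that $\iota\in(0,\log2]$ and $n$, both of which may vary, satisfy*

$$n\,\iota\le(1-\delta)L\log d .$$

*There is a prior $\pi$, supported on laws in $\mathcal P_{\rm u}(L,d)$ with $\mathbb EY=0$ and $I(X;Y)=\iota$, such that*

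$$\mathrm{TV}\Big(\int P^{\otimes n}\,d\pi(P),\;Q^{\otimes n}\Big)\to0 .$$

Thus the worst-case power of any independence test, including a permutation test, exceeds its level by only $o(1)$. The feature law is fixed, so unlabeled data cannot help.

A monotone transformation makes the features independent standard Gaussians. One can then replace $m$ by a Lipschitz function at $L^1$ distance $o(1/n)$, which changes the information and the law of the sample by $o(1)$. The obstruction therefore persists under the distributional assumptions of [1], which do not bound the Lipschitz constant.

When $\iota=\log2$, the label is a function of the features. The construction then answers the question recorded in [6] in our regime.

**Corollary 1 (Testing trees from uniform examples).** *Under Assumption 1 and for fixed $\varepsilon\in(0,\frac12)$, testing whether $f:\{0,1\}^d\to\{-1,1\}$ is a tree with at most $L$ leaves or is $\varepsilon$-far from every such tree takes $\Theta(L\log d)$ uniform random examples.*

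## 4 Mutual Information Estimation

We now compare three kinds of estimate with the threshold of Theorem 1.

### 4.1 Plug-in Estimates

For a tree $T$, let $\hat H(Y\mid T)$ be the empirical conditional entropy of the label given its leaf. Define

$$\hat I_L=\hat H(Y)-\min_T\hat H(Y\mid T),$$

where the minimum is over trees with at most $L$ leaves.

**Lemma 1 (Error of the plug-in estimate).** *Uniformly over $L$, $d$ and $\mathcal P(L,d)$,*

$$-O_P(n^{-1/2})\le\hat I_L-I(X;Y)\le\frac{L\log(4d)+2L\log(e+en/L)}{n}+O_P(n^{-1/2}).$$

For fixed $\iota$, this estimate detects information $\iota$ from $(1+\delta)L\log d/\iota$ samples. The threshold of Theorem 1 is therefore exact. Centering the error interval gives an optimal estimate.

**Theorem 2 (Sample complexity of mutual information).** *Let Assumption 1 hold and fix $\varepsilon\in(0,\frac12\log2)$. For both $\mathcal P(L,d)$ and $\mathcal P_{\rm u}(L,d)$,*

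$$n^*(\varepsilon)=(1+o(1))\,\frac{L\log d}{2\varepsilon},$$

*and $\hat I_L-L\log d/(2n)$ attains this bound. The same holds when $\varepsilon\to0$, provided that $\log(1/\varepsilon)=o(\log d)$ and $\varepsilon L\log d\to\infty$.*

### 4.2 Honest Estimates

We use the following description of an honest forest, which allows any splitting rule.

**Specification 1.** Each of $B$ trees independently draws a random seed and uniformly random disjoint sets of $n_P$ partition points and $n_V$ voters. Its partition has at most $n_P$ leaves and depends only on the seed and the partition points. Its prediction $\hat m_t$ in a leaf is the mean label of the voters there if there are at least $n_0\ge1$ of them. Otherwise the prediction is zero, which is the posterior $(\frac12,\frac12)$. With $\hat m=B^{-1}\sum_t\hat m_t$, the estimate of [1] is

$$\hat I_{\rm hon}=\frac1n\sum_{i=1}^n\phi(\hat m(X_i))-\phi(\bar Y).$$

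**Theorem 3 (The cost of honesty).** *Let Assumption 1 hold, and fix $\iota\in(0,\log2]$ and $\delta\in(0,1)$. Consider forests built to Specification 1 with $n_P\,\iota\le(1-\delta)L\log d$. Suppose that either*

*(a) $n_0\to\infty$ and $n_V=O(n_P)$, with $n\to\infty$, or*

*(b) $(n_P+n_V)/n\to0$ and $B\to\infty$.*

*Then there are laws in $\mathcal P_{\rm u}(L,d)$ with $I(X;Y)=\iota$ under which $\mathbb E|\hat I_{\rm hon}|\to0$.*

Redrawing the split for each tree lets every observation serve in both roles, but it does not recover the samples withheld from each partition. In case (a) with $n_P=\gamma n$, accuracy $\varepsilon$ requires $n\ge(1-o(1))L\log d/(\gamma\varepsilon)$. For equal halves this is four times the optimum, with one factor of two due to the centering in Theorem 2. Case (b) is the subsampling regime of the consistency theorem in [1]. There the ratio to the optimum is unbounded.

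### 4.3 Low-Dimensional Estimates

With fewer features, learning the posterior can be bypassed.

**Theorem 4 (Estimation with fewer samples than leaves).** *For every $\varepsilon>0$ there is $c>0$ such that, whenever $L\ge1/c$ and $d\le c\log L$, the class $\mathcal P_{\rm u}(L,d)$ has $n^*(\varepsilon)\le L^{1-c}$.*

At this sample size almost every leaf of an $L$-leaf tree is empty. For uniform features and fixed accuracy, Theorems 2 and 4 place the transition at $d$ of order $\log L$.

## 5 Conclusion

For a binary label with an $L$-leaf tree posterior and $d\gg\log L$, fitting a tree and shifting its empirical information is asymptotically optimal, including the constant. The honest forests of Theorem 3 pay a further price for withholding data from each partition. For uniform features and $d\le c\log L$, a direct estimate saves a power of $L$.

These results are asymptotic, and the constants in the construction are very large. We do not give an efficient algorithm for $\hat I_L$. Theorem 3 does not cover small leaves without subsampling. We also leave open the exact sample complexity in low dimension and the extension to more classes.

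## Appendix A. Proofs

A random vector $Z$ has *variance proxy* $s$ if $\mathbb Ee^{\langle x,Z\rangle}\le e^{s\|x\|^2/2}$ for all $x$. We use four published results.

**(T1) Local lemma** [14, Theorems 1.1 and 2.1]. Consider finitely many bad events determined by independent variables. Let $\Gamma(F)$ be the set of bad events other than $F$ that share a variable with $F$. Suppose that numbers $x_E\in(0,1)$ satisfy $\Pr(E)\le x_E\prod_{E'\in\Gamma(E)}(1-x_{E'})$ for every bad event $E$. Then with positive probability no bad event occurs, and every event $F$ satisfies

$$\Pr(F\mid\text{no bad event})\le\Pr(F)\prod_{E\in\Gamma(F)}(1-x_E)^{-1}.$$

**(T2) Vector balancing** [15, Theorem 1.3]. For finitely many vectors $v_u$ of Euclidean norm at most one, there are random signs $\sigma_u$ such that $\sum_u\sigma_uv_u$ has variance proxy $40$.

**(T3) Quadratic forms** [16]. If $Z$ has variance proxy $s$ and $M$ is positive semidefinite, then with probability at least $1-e^{-x}$,

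$$Z^{\mathsf T}MZ\le s\big(\operatorname{tr}M+2\sqrt{x\operatorname{tr}M^2}+2x\|M\|\big)\le s\big(2\operatorname{tr}M+3x\|M\|\big).$$

**(T4) U-statistics** [20]. A U-statistic of order $r$ on $n$ observations has variance at most $r/n$ times that of its kernel. Its variance is also at most $C_r\sum_{j=1}^rn^{-j}\mathbb E\,\Xi_j^2$, where $\Xi_j$ is the conditional mean of the kernel given $j$ arguments.

### A.1 Proof of Theorem 1 (Undetectable information)

Fix an integer $h\ge1$ and $\theta\in(0,1)$. Put $\nu=2^h-1$, choose a power of two $q\ge2000\nu$, and choose an integer $g\ge q^2$ with $g^\theta\ge2^{(\nu+5)q}$. Constants $C$ may depend on these choices. Let $k\to\infty$, let $D\ge k$ be an integer, and put $N=q^k$. All claims below are for sufficiently large $k$.

The features are independent and uniform, and are of two kinds:

- digits $\xi_{i,j}\in[q]$, for $i\in[k]$ and $j\in[g]$;
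- bits $\beta_{v,c}\in\{-1,1\}$, for $v\in[\nu]$ and $c\in[D]$.

Each is obtained by cutting one coordinate of $[0,1]^d$ into equal intervals.

#### Step 1: The small trees

Identify $[\nu]$ with the vertices of a complete binary tree with $h$ levels, and call them *positions*. A *key* is a map $a:[\nu]\to[D]$. To evaluate $f_a$, start at the root. At position $v$, read $\beta_{v,a(v)}$ and move to the child that it indicates. Output the bit read at level $h$. Thus $f_a$ is a tree with $\nu+1$ leaves and mean zero.

For $J\subseteq[\nu]$, put $f_{a,J}=\mathbb E[f_a\mid\beta_{v,a(v)},\,v\in J]$. We claim that

$$\mathbb Ef_{a,J}^2\le|J|/\nu. \tag{2}$$

This is clear for $h=1$. For $h>1$, let $e_1,e_2$ be the corresponding second moments in the two subtrees. By induction, $e_1+e_2\le2|J\setminus\{\text{root}\}|/(\nu-1)$. If the root is in $J$, the left side of (2) equals $(e_1+e_2)/2\le(|J|-1)/(\nu-1)$. Otherwise it equals $(e_1+e_2)/4\le|J|/(2\nu-2)$, since the two subtrees are independent and centered. Both bounds imply (2).

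Let $\kappa(a,b)=\mathbb Ef_af_b$, and let $J$ be the set of positions where $a$ and $b$ agree. Given the shared bits, $f_a$ and $f_b$ are independent with common mean $f_{a,J}$. Hence

$$0\le\kappa(a,b)\le\frac1\nu\sum_v\mathbf 1\{a(v)=b(v)\},\qquad\mathbb E_b\,\kappa(a,b)\le\frac1D. \tag{3}$$

Here and below, $\mathbb E_b$ averages over a uniform key.

#### Step 2: The upper tree

A *letter* is a pair $(j,y)\in[g]\times[q]$, and a *word* is a sequence of letters. A word $z=((j_i,y_i))_{i\le k}$ defines the region $R_z=\{\xi_{i,j_i}=y_i\text{ for all }i\}$, which has probability $1/N$.

The nodes of the upper tree are words, and its root is the empty word. Each node $W$ of length less than $k$ independently draws a uniform $j\in[g]$ and has children $W(j,y)$ for $y\in[q]$. The *height* of a word is $k$ minus its length. The $N$ nodes of height zero form the set $\mathcal C$ of *cells*, whose regions partition the feature space. We write $u\in W$ when the cell $u$ extends $W$.

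For two letters, let $w$ equal $1$ if they coincide, $0$ if they have the same $j$ and different $y$, and $1/q$ if they have different $j$. Extend $w$ multiplicatively to words of equal length. Then $\Pr(R_u\cap R_z)=w(u,z)/N$. For every $j$ and every letter $e$ we have $\sum_yw((j,y),e)=1$. It follows that every word $p$ satisfies

$$\sum_{\text{nodes }W\text{ of the same length as }p}w(W,p)=1. \tag{4}$$

#### Step 3: The keys

For $r\ge1$, a *group of order $r$* is either the set of cells below a node of height $r$, or a set $\{u\in\mathcal C:w(u,z)=q^{-r}\}$ for a word $z$ of length $k$. Each cell belongs to at most $1+(kgq)^r\le2(Dgq)^r$ groups of order $r$.

**Lemma 2 (Dispersed keys).** *Given $\mathcal C$, there is a law for keys $(a_u)_{u\in\mathcal C}$ with two properties.*

*(i) For every group $\mathcal U$ of order $r$ and every key $b$,*

$$\sum_{u\in\mathcal U}\kappa(a_u,b)\le11r+|\mathcal U|/\sqrt D .$$

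*(ii) A nonnegative function of the keys of $t$ given cells has expectation at most $2^t$ times its expectation under independent uniform keys.*

*Proof.* Start from independent uniform keys. For a group $\mathcal U$ of order $r$, put $t=\lceil10r+|\mathcal U|/\sqrt D\rceil$. For each position and each set of $t+1$ cells of $\mathcal U$, declare it bad that their keys all agree at that position. This event $E$ has probability $D^{-t}$. Set $x_E=2^{t+1}D^{-t}$.

Since $\binom{|\mathcal U|}{t}\le(e\sqrt D)^t$, the sum of $x_E$ over the events involving a given cell is at most

$$4\nu\sum_{r\ge1}(Dgq)^r\big(2e/\sqrt D\big)^{10r}\le\tfrac12 .$$

The product of $1-x_E$ over those events is therefore at least $\frac12$, and (T1) applies. Condition on the absence of bad events. Property (ii) follows from (T1). Within $\mathcal U$, each value now occurs at most $11r+|\mathcal U|/\sqrt D$ times at each position, so (i) follows from (3). ∎

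#### Step 4: The signs

Let $W$ be a node of height $r$. For $u\in W$, write $\bar u$ for the last $r$ letters of $u$. For signs $\sigma\in\{-1,1\}^{\mathcal C}$, define

$$V_W=q^r\,\mathbb E_z\mathbb E_b\Big(\sum_{u\in W}\sigma_u\,w(\bar u,z)\,\kappa(a_u,b)\Big)^2,$$

where $z$ is a uniform word of length $r$. Put $\alpha=1+q/g$ and $\rho=\alpha\,2^{-1/(20\nu)}$. Since $\alpha\le1+1/(2000\nu)$, we have $\rho<1$.

**Lemma 3 (Balanced signs).** *There is a constant $C_1$ with the following property. Given $\mathcal C$ and keys satisfying Lemma 2(i), there is a law for $\sigma$ with variance proxy $80$ such that, with probability at least $1-3\cdot2^{-D}$,*

$$V_W\le C_1D^{-1/8}\rho^r\quad\text{for every }r\ge0\text{ and every node }W\text{ of height }r. \tag{5}$$

*Proof.* For $r=0$, (3) gives $V_W\le1/D$. Assume from now on that $r\ge1$.

On letters, the matrix of $w$ is $\mathbf J/q+\Pi$. Here $\mathbf J$ is the all-ones matrix, and $\Pi$ is the orthogonal projection onto vectors that sum to zero over $y$ for each $j$. The square of this matrix is $g\mathbf J/q+\Pi$. Therefore $V_W=\sigma^{\mathsf T}M_W\sigma$, where

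$$M_W(u,u')=\mathbb E_b\big[\kappa(a_u,b)\kappa(a_{u'},b)\big]\prod_{i=1}^r\Big(\frac1q+\frac{\Pi(\bar u_i,\bar u_i')}{g}\Big)$$

for $u,u'\in W$, and all other entries are zero.

By (3), the entries lie in $[0,\alpha^rq^{-r}/D]$. Bounding row sums by (3) and Lemma 2(i), we obtain

$$V_W\le\frac{\alpha^rq^r}D,\qquad\operatorname{tr}M_W\le\frac{\alpha^r}D,\qquad\|M_W\|\le\frac{\alpha^r}D\big(11rq^{-r}+D^{-1/2}\big). \tag{6}$$

Expand the product to write $M_W=\sum_{S\subseteq[r]}M_{W,S}$, where $S$ lists the factors in which $\Pi/g$ is chosen. Each $M_{W,S}$ is positive semidefinite by the Schur product theorem. Its row for $u\in W$ is determined by $a_u$ and $(\bar u_i)_{i\in S}$. Thus

$$\operatorname{tr}M_{W,S}\le(q/g)^{|S|},\qquad\operatorname{rank}M_{W,S}\le D^\nu(gq)^{|S|}. \tag{7}$$

Let $e_u$ be the standard basis vectors of $\mathbb R^{\mathcal C}$. Apply (T2) to

$$v_u=2^{-1/2}\Big(e_u,\ \big((q/4)^{r/2}M_{W,S}^{1/2}e_u\big)_{W,S}\Big),$$

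where $r$ denotes the height of $W$. A cell has one ancestor at each height, so $\|v_u\|^2\le\frac12\big(1+\sum_{r\ge1}(\alpha/4)^r\big)\le1$. The resulting $\sigma$ has variance proxy $80$, and each $M_{W,S}^{1/2}\sigma$ has variance proxy $80(4/q)^r$.

Now use (T3) with $x=D\log(4q)$ in three ways: for $\sigma$ with $M_W$, for $\sigma$ with $M_{W,S}$, and for $M_{W,S}^{1/2}\sigma$ with the projection onto the range of $M_{W,S}$. There are at most $(2q)^k\le(2q)^D$ pairs $(W,S)$. All the resulting bounds therefore hold together with probability at least $1-3\cdot2^{-D}$.

The first use gives $V_W\le C\alpha^r(q^{-r/2}+D^{-1/2})$. Apply this when $q^r>\sqrt D$, and apply the first bound in (6) otherwise. In both cases,

$$V_W\le C\alpha^rD^{-1/4}. \tag{8}$$

The other two uses, with (7), give

$$\sigma^{\mathsf T}M_{W,S}\sigma\le CD\min\big\{(q/g)^{|S|},\ (4/q)^rD^\nu(gq)^{|S|}\big\}\le CD^{1+\nu/4}(4/q)^{r/4}(q/\sqrt g)^{|S|},$$

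where we used $\min\{s,t\}\le s^{3/4}t^{1/4}$. Sum over $S$. Since $q\ge1024$ and $g\ge q^2$,

$$V_W\le CD^{2\nu}2^{-r}. \tag{9}$$

The geometric mean of (8) and (9), with weight $1/(20\nu)$ on (9), gives (5). ∎

Draw $(\mathcal C,a,\sigma)$ as in Steps 2–4. For $\mu\in(0,1]$, set

$$m=\mu\sum_{u\in\mathcal C}\sigma_u\,\mathbf 1_{R_u}f_{a_u}.$$

This is a tree with $(\nu+1)N$ leaves. It has $\mathbb Em=0$ and $|m|=\mu$, so its information is exactly $\phi(\mu)$. Call the draw *balanced* if (5) holds.

**Proposition 1.** *Take a Poisson number of observations with mean $\bar n$, where*

$$(1+\theta)\,\bar n\,\phi(\mu)\le\nu N\log D. \tag{10}$$

*Mix the law of this sample over draws conditioned to be balanced. The Kullback–Leibler divergence of the mixture from the law with independent fair labels tends to zero.*

Steps 5 and 6 prove this proposition. In both, $(\mathcal C,a,\sigma)$ is a fixed balanced draw, and all bounds are uniform over such draws.

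#### Step 5: Correlation with unmatched cells

Put $\lambda=\bar n\mu^2/N$. By (10), $\lambda\le2\nu\log D$. For a word $z$ of length $k$ and a key $b$, let $\tau(z,b)=0$ if $z\in\mathcal C$. Otherwise let

$$\tau(z,b)=\bar n\,\mathbb E\big[m\,\mu\mathbf 1_{R_z}f_b\big]=\lambda\sum_{u\in\mathcal C}\sigma_uw(u,z)\kappa(a_u,b).$$

If $z\notin\mathcal C$, every nonzero $w(u,z)$ equals $q^{-r}$ for some $r\ge1$. Lemma 2(i) and (4) then give

$$|\tau(z,b)|\le\lambda\Big(\sum_{r\ge1}11rq^{-r}+D^{-1/2}\Big)\le\lambda\Big(\frac{44}q+D^{-1/2}\Big)\le\frac{\log D}{20}.$$

Define

$$G(z,b)=\exp\big(\min\{|\tau(z,b)|,\,40\tau(z,b)^2\}\big)-1,\qquad\zeta(z)=2\,\mathbb E_bG(z,b).$$

The preceding bound implies $G\le40D^{1/20}\tau^2$.

For any word $p$, grow an independent upper tree below $p$. Let $Z(p)$ be the expectation of $\prod_z(1+\zeta(z))$, where $z$ runs over its cells.

**Lemma 4 (Unmatched cells are negligible).** *There is $\eta\to0$ such that $Z(p)\le1+2\eta$ for every word $p$.*

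*Proof.* Let $p$ have height $r$, and put $S(p)=q^r\mathbb E_z\zeta(pz)$ with $z$ uniform of length $r$. Decompose the sum defining $\tau(pz,b)$ over the nodes $W$ of height $r$:

$$\sum_u\sigma_uw(u,pz)\kappa(a_u,b)=\sum_Ww(W,p)\sum_{u\in W}\sigma_uw(\bar u,z)\kappa(a_u,b).$$

By (4), the right side is a convex combination. Jensen's inequality and (5) give

$$S(p)\le80D^{1/20}\lambda^2\max_WV_W\le\eta\rho^r,\qquad\eta=CD^{1/20-1/8}\log^2D\to0 .$$

At height zero, $Z(p)=1+S(p)$. At positive height,

$$Z(p)=\frac1g\sum_j\prod_yZ(p(j,y)),\qquad S(p)=\frac1g\sum_j\sum_yS(p(j,y)).$$

Put $c_r=\exp\big(2q\eta\sum_{i<r}\rho^i\big)$, which is at most $2$ for small $\eta$. We show by induction that $Z(p)-1\le c_rS(p)$. For each $j$, the numbers $x_y=Z(p(j,y))-1$ are nonnegative, and their sum $x$ is at most $2q\eta\rho^{r-1}$. Hence

$$\prod_y(1+x_y)-1\le xe^x\le c_r\sum_yS(p(j,y)).$$

Averaging over $j$ completes the induction. ∎

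#### Step 6: The likelihood ratio

Let $(\mathcal C',a',\sigma')$ be an independent draw, not conditioned to be balanced. Write $m'$ for its posterior mean and $\mathbb E'$ for expectation over it. The likelihood ratio of $m'$ against independent fair labels is $\Lambda_{m'}=\prod(1+Ym'(X))$, with the product taken over the sample. Put $\Lambda=\mathbb E'\Lambda_{m'}$. We show that

$$\mathbb E_m\Lambda^\theta\le1+o(1), \tag{11}$$

where $\mathbb E_m$ refers to a sample generated by the fixed posterior $m$.

The *pattern* $\omega$ of the second draw consists of the set $U=\mathcal C\cap\mathcal C'$ and, for each $u\in U$, the sign $\sigma_u'$ and the set $J_u$ of positions where $a_u$ and $a_u'$ agree. Put $|\omega|=\sum_{u\in U}|J_u|$. Let $\ell$ be the number of nodes that are proper prefixes of cells in $U$. With $\Lambda_\omega=\mathbb E'[\mathbf 1_\omega\Lambda_{m'}]$, we have $\Lambda=\sum_\omega\Lambda_\omega$.

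Let $\mathcal G_\omega$ record, for each $u\in U$, the labels and the bits $(\beta_{v,a_u(v)})_{v\in J_u}$ of the sample points in $R_u$. Subadditivity and concavity of $t\mapsto t^\theta$ give

$$\mathbb E_m\Lambda^\theta\le\sum_\omega\mathbb E_m\big(\mathbb E_m[\Lambda_\omega\mid\mathcal G_\omega]\big)^\theta. \tag{12}$$

Inside $R_u$, the bits of $f_{a_u'}$ at positions outside $J_u$ are not used by $f_{a_u}$. They remain independent and uniform given $\mathcal G_\omega$. The sample outside $\bigcup_{u\in U}R_u$ is independent of the sample inside. We evaluate its contribution by the Poisson identity $\mathbb E\prod\psi(X,Y)=\exp(\bar n\,\mathbb E[\psi-1])$. For every $m'$ with pattern $\omega$, this yields

$$\mathbb E_m[\Lambda_{m'}\mid\mathcal G_\omega]=F_\omega\exp\Big(\sum_{z\in\mathcal C'}\sigma_z'\tau(z,a_z')\Big),\qquad F_\omega=\prod_{u\in U}\prod_{X\in R_u}\big(1+\mu\sigma_u'Yf_{a_u,J_u}(X)\big). \tag{13}$$

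The factor $F_\omega$ depends on $m'$ only through $\omega$. We bound the two factors in turn.

*The unmatched cells.* Bound $\mathbf 1_\omega$ by the indicator that $U\subseteq\mathcal C'$ and that $a_u'=a_u$ on $J_u$ for all $u\in U$.

First average over $\sigma'$. Use $|\sigma_z'|=1$ for the terms with $|\tau|>1/40$, and the variance proxy for the others. This bounds the mean of the exponential in (13) by $\prod_{z\in\mathcal C'\setminus U}(1+G(z,a_z'))$.

Next expand this product and average over $a'$, applying Lemma 2(ii) to each term together with the indicator. The result is at most

$$2^{|U|}D^{-|\omega|}\,\mathbf 1\{U\subseteq\mathcal C'\}\prod_{z\in\mathcal C'}(1+\zeta(z)).$$

Finally, the event $U\subseteq\mathcal C'$ prescribes the choices at $\ell$ nodes, so it has probability $g^{-\ell}$. Given this event, the rest of the upper tree consists of at most $q\ell+1$ independent subtrees. Lemma 4 gives

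$$\mathbb E_m[\Lambda_\omega\mid\mathcal G_\omega]\le F_\omega\,2^{|U|}D^{-|\omega|}g^{-\ell}(1+2\eta)^{q\ell+1}. \tag{14}$$

*The matched cells.* For $r\ge1$ we have $0\le\binom{1+\theta}{2r}\le\frac{\theta(1+\theta)}{2r(2r-1)}$. By rearrangement and (1), any signs $s,s'$ and any $|t|\le1$ satisfy

$$\frac12\sum_{y=\pm1}(1+syt)(1+s'yt)^\theta\le\frac12\sum_{y=\pm1}(1+yt)^{1+\theta}\le1+\theta(1+\theta)\phi(t).$$

In $R_u$, the mean of $Y$ given the recorded bits is $\sigma_ut$, where $t=\mu f_{a_u,J_u}$. By (1), $\phi(t)\le\phi(\mu)f_{a_u,J_u}^2$. The Poisson identity, (2) and (10) now give

$$\mathbb E_mF_\omega^\theta\le\exp\Big(\theta(1+\theta)\frac{\bar n\phi(\mu)}{N}\cdot\frac{|\omega|}\nu\Big)\le D^{\theta|\omega|}. \tag{15}$$

This cancels the power of $D$ contributed by (14).

*Summing over patterns.* The empty pattern contributes at most $1+2\eta$ to (12). Every other pattern has $\ell\ge k$ and $|U|\le q\ell$. The set $U$ is determined by listing its $\ell$ proper prefixes in breadth-first order and recording which children of each lead to $U$. There are thus at most $2^{q\ell}$ choices of $U$, and at most $2^{(\nu+1)q\ell}$ ways to complete each to a pattern. By (12), (14) and (15),

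$$\mathbb E_m\Lambda^\theta\le(1+2\eta)\Big(1+\sum_{\ell\ge k}\big(2^{(\nu+4)q}g^{-\theta}\big)^\ell\Big)\le(1+2\eta)(1+2^{1-k}).$$

This proves (11).

Let $\bar P$ be the mixture over balanced draws. Its likelihood ratio satisfies $\bar\Lambda\le\Lambda/(1-3\cdot2^{-D})$. Averaging (11) over balanced draws and applying Jensen's inequality gives

$$\mathbb E_{\bar P}\log\bar\Lambda\le\theta^{-1}\log\mathbb E_{\bar P}\bar\Lambda^\theta\le o(1).$$

This proves Proposition 1.

#### Step 7: Choice of parameters

Given $\delta$, choose $h$, $\theta$ and an integer $A_0$ such that

$$\frac{\nu}{\nu+1}\cdot\frac{A_0}{A_0+1}\cdot\frac1{(1+\theta)^2}>1-\delta .$$

Let $k$ be the largest integer with $A_0(\nu+1)q^k\le L$. Put $A=\lfloor L/((\nu+1)N)\rfloor$ and $D=\lfloor d/(2\nu)\rfloor$. Then $A_0\le A\le qA_0$. By Assumption 1, $k\to\infty$ and $\log D\sim\log d$, and eventually $D\ge k$ and $1+gk+\nu D\le d$.

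Cut one spare coordinate into $A$ equal intervals. On each interval use an independent balanced draw, with $\mu$ chosen so that $\phi(\mu)=\iota$. This defines $\pi$. Every resulting tree has at most $L$ leaves, mean zero and information $\iota$.

It suffices to treat the largest permitted $n$, which tends to infinity. Take a Poisson sample with mean $(1+\theta)n$. The $A$ intervals receive independent Poisson samples with mean $\bar n=(1+\theta)n/A$. Since $L\le(A+1)(\nu+1)N$, our choice of constants ensures (10) eventually. The divergences add over the bounded number of intervals, so their sum tends to zero by Proposition 1. Pinsker's inequality gives convergence in total variation. With probability tending to one, the Poisson sample has at least $n$ points, and retaining $n$ of them at random proves the theorem. ∎

### A.2 Proof of Corollary 1 (Testing trees from uniform examples)

There are at most $(8d)^L$ Boolean trees with at most $L$ leaves. By a union bound, checking whether any of them fits $O(L\log d)$ examples is a valid test.

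For the lower bound, use Proposition 1 with $h=1$, $\theta=\frac12$, $\mu=1$, $D=\lfloor d/2\rfloor$ and the largest $k$ with $2q^k\le L$. Represent each digit by $\log_2q$ bits. For an absolute constant $c>0$, a sample of $n\le cL\log d$ examples from the random tree is indistinguishable from one with independent fair labels.

Since $L\log d=2^{o(d)}$, the sample has no repeated point with probability tending to one. Independent fair labels are therefore also indistinguishable from the labels of a uniformly random function. By Hoeffding's inequality and the count of trees, such a function is $\varepsilon$-far from all of them with probability tending to one. ∎

### A.3 Proof of Lemma 1 (Error of the plug-in estimate)

Put $\hat H_*=\min_T\hat H(Y\mid T)$ and $H_n=-n^{-1}\sum_i\log p(Y_i\mid X_i)$. The number $e^{-n\hat H_*}$ is the maximal conditional likelihood over a class that contains the true posterior. Hence $\hat H_*\le H_n$.

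Condition on the features. Describe a fitted tree by its shape, its split features, and the number of labels of each sign in each leaf. The number of descriptions is at most

$$K=(4d)^L\binom{n+2L}{2L}\le(4d)^L(e+en/L)^{2L}.$$

A description determines the partition of the sample, because each split sends a known number of the smallest values to the left. It therefore determines the fitted probability mass function on label vectors. So $e^{-n\hat H_*}$ is at most a sum of $K$ fixed probability mass functions evaluated at the observed labels. It follows that $\mathbb Ee^{n(H_n-\hat H_*)}\le K$, and Markov's inequality gives

$$0\le H_n-\hat H_*\le n^{-1}\log K+O_P(1/n).$$

For binary labels, $\mathbb E\log^2p(Y\mid X)\le2$. Thus $H_n=H(Y\mid X)+O_P(n^{-1/2})$ uniformly. The same argument without features, with $n+1$ descriptions, gives $\hat H(Y)=H(Y)+O_P(n^{-1/2})$. Subtracting proves the lemma. ∎

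### A.4 Proof of Theorem 2 (Sample complexity of mutual information)

Fix a small $\delta>0$ and put $\iota=2(1+\delta)\varepsilon\le\log2$. An estimator with accuracy $\varepsilon$ distinguishes information $0$ from information $\iota$ with both error probabilities at most $1/3$. By Theorem 1, the class $\mathcal P_{\rm u}(L,d)$ eventually has $n^*(\varepsilon)>(1-\delta)L\log d/\iota$.

Conversely, take $n=\lceil(1+\delta)L\log d/(2\varepsilon)\rceil$. The hypotheses give $\log(e+en/L)=o(\log d)$ and $n^{-1/2}=o(\varepsilon)$. By Lemma 1, uniformly over $\mathcal P(L,d)$,

$$\Big|\hat I_L-\frac{L\log d}{2n}-I(X;Y)\Big|\le\frac{\varepsilon}{1+\delta}+o_P(\varepsilon).$$

Since $\mathcal P_{\rm u}(L,d)\subseteq\mathcal P(L,d)$ and $\delta$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Theorem 3 (The cost of honesty)

Draw the law from the prior of Theorem 1, with $\delta/2$ in place of $\delta$. Put $n'=\delta L\log d/(4\iota)$. Then $n_P+2n'$ labeled observations are indistinguishable from observations under $Q$, even together with any number of unlabeled ones.

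By exchangeability and $\phi(t)\le t^2$, we have $\mathbb E|\hat I_{\rm hon}|\le\mathbb E\hat m(X_1)^2+1/n$. It suffices to show that $\mathbb E\hat m(X_1)^2\to0$ on average over the prior. For a leaf $R$ of the first tree, let $|R|$ be its probability and let $m_R$ be the mean of $m$ on $R$.

*Case (a).* Mark each voter of the first tree independently with a constant probability $\gamma'>0$, small enough that $\gamma'n_V\le n'$. With probability tending to one, at most $2n'$ voters are marked.

On a leaf $R$ with at least $n_0$ voters, let $m^\circ=m_R$, and let $\tilde m$ be the mean label of the marked voters, or zero if there are none. On all other leaves let $m^\circ=\tilde m=0$. Given the partition data and the leaf of every sample point, the labels of the voters in $R$ are independent with mean $m_R$. Therefore

$$\mathbb E(\hat m_1-m^\circ)^2(X_1)\le\frac1{n_0},\qquad\mathbb E(\tilde m-m^\circ)^2(X_1)\le\frac2{\gamma'n_0}.$$

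Under $Q$ we have $m^\circ=0$, so $\mathbb E\tilde m(X_1)^2\to0$. This bounded statistic uses only the labels of the partition points and the marked voters. By Theorem 1, its mean also tends to zero under the prior. The two displayed bounds then give $\mathbb E\hat m_1(X_1)^2\to0$, and convexity gives the same for $\hat m$.

*Case (b).* Let $\mathcal E=\sum_R|R|m_R^2$, summing over the leaves of the first tree that have positive probability. Take a fresh Poisson sample with mean $n'$, and form

$$\hat{\mathcal E}=\frac1{n'^2}\sum_R\frac1{|R|}\sum_{i\ne j}Y_iY_j\,\mathbf 1\{X_i,X_j\in R\}.$$

Given the law and the partition, the inner sums are independent. With $t=n'|R|$, the sum for $R$ has mean $t^2m_R^2$ and variance $2t^2+4t^3m_R^2$. Thus $\hat{\mathcal E}$ has conditional mean $\mathcal E$ and conditional variance at most $2n_P/n'^2+4/n'\to0$. Under $Q$ it tends to zero in probability. By Theorem 1 it does so under the prior as well. Since $0\le\mathcal E\le1$, we conclude that $\mathbb E\,\mathcal E\to0$.

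Now replace by zero the prediction of each tree that uses observation 1. This changes $\hat m(X_1)$ by at most $(n_P+n_V)/n$ in mean absolute value. Given the data, the modified average has variance at most $1/B$. Its conditional mean is a constant in $[0,1]$ times a U-statistic of order $n_P+n_V$ in the other observations.

Given the law and $X_1=x$, this U-statistic has variance at most $(n_P+n_V)/(n-1)$ by (T4). By honesty, the square of its mean is at most $\mathbb E\,m_{R(x)}^2$, where $R(x)$ is the leaf containing $x$. Integrating over $x$ and the prior gives

$$\mathbb E\hat m(X_1)^2\le C\Big(\mathbb E\,\mathcal E+\frac1B+\frac{n_P+n_V}n\Big)\to0 .$$

This proves the theorem. ∎

### A.6 Proof of Theorem 4 (Estimation with fewer samples than leaves)

Choose an even $R\ge2$ such that truncating the series (1) at degree $R$ causes error at most $\varepsilon/2$ on $[-1,1]$. The term $\phi(\mathbb EY)$ is estimated by $\phi(\bar Y)$. It therefore suffices to estimate $\int m^r$ for $2\le r\le R$, with errors that tend to zero uniformly as $L\to\infty$.

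Let $E_i$ be averaging over the dyadic intervals of length $2^{-i}$ in $[0,1]$. Put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$. The kernel of $\Delta_i$ is symmetric, is bounded by $2^i$ in absolute value, and has $L^1$ norm one in each argument. Every interval $J$ satisfies $\|\Delta_i\mathbf 1_J\|_1\le2\cdot2^{-i}$. Indeed, for $i\ge1$ this function is bounded by $\frac12$ and is supported on at most two intervals of length $2^{1-i}$.

For an integer $\ell$ and $\delta\in(0,1)$, define

$$K=\sum_{i_1+\dots+i_d\le\ell}\Delta_{i_1}\otimes\dots\otimes\Delta_{i_d},\qquad\Gamma=2^{\delta\ell}(1-2^{-\delta})^{-d}\ge2^d .$$

Write $|i|=i_1+\dots+i_d$. Since $\sum_i2^{-\delta|i|}=(1-2^{-\delta})^{-d}$, the sum defining $K$ has at most $\Gamma$ terms, and $\sum_{|i|>\ell}2^{-|i|}\le2^{-\ell}\Gamma$. The function $m$ is a combination of at most $L$ indicators of boxes, with coefficients in $[-1,1]$. Hence

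$$|K(x,x')|\le2^\ell\Gamma,\qquad\int|K(x,x')|\,dx'\le\Gamma,\qquad\|m-Km\|_1\le L2^{-\ell}\Gamma^2 .$$

Estimate $\int m^r$ by the U-statistic with kernel

$$\Xi=Y_1\cdots Y_r\int\prod_{i=1}^rK(x,X_i)\,dx .$$

Its mean is $\int(Km)^r$. Since $\|Km\|_\infty\le\Gamma$, its bias is at most $R\,\Gamma^{R+1}L2^{-\ell}$.

The conditional means of the kernel satisfy $|\Xi_j|\le\Gamma^{r-j}\int\prod_{i\le j}|K(x,X_i)|\,dx$. Thus $\sup|\Xi_j|\le\Gamma^r2^{\ell(j-1)}$ and $\mathbb E|\Xi_j|\le\Gamma^r$. By (T4), the variance is at most

$$C_R\,\Gamma^{2R}\sum_{j=1}^R2^{\ell(j-1)}n^{-j}.$$

Put $b=1/(4R)$ and $n=\lceil L^{1-b}\rceil$, and choose $\ell$ with $L^{1+b}\le2^\ell<2L^{1+b}$. The last sum is $O(L^{-1/2})$. Choose $\delta$, and then $c<b$, small enough that $\Gamma^{2R}\le L^{b/2}$ whenever $d\le c\log L$ and $L$ is large. The bias is then $O(L^{-b/2})$ and the variance is $O(L^{-1/4})$, uniformly over the class. Decreasing $c$ so that every $L\ge1/c$ is large enough completes the proof. ∎
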